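# Energy Gains in Linear Stochastic Port-Hamiltonian Systems: A Power Law and the Undecidability of Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic port-Hamiltonian system creates no energy on average, but it may do so on individual sample paths. We ask with what probability a controller that never borrows energy can multiply its initial supply by a factor $a$, when the system starts at rest. For minimal systems we prove a dichotomy: either the system is pathwise passive, or the optimal probability is $a^{-p+o(1)}$ as $a\to\infty$, with a finite exponent $p\ge1$. For fully actuated mechanical systems with fluctuating damping it is exactly $a^{-p}$, with an explicit $p$. Finally, we show that no algorithm decides which alternative holds, even for rational systems of bounded dimension with one port and one Wiener process.

**Contents**

1. Introduction
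2. Stochastic linear systems with an energy tank
3. The power law
4. Results about passivity
5. Further results about the exponent
6. Undecidability of passivity

Appendix A. Probabilistic automata

## 1. Introduction

Port-Hamiltonian systems describe physical devices through the energy they store and exchange. A deterministic one is passive: started at rest, it never returns more energy than it has received. Ackermann, Kruse and Tappe [1] carry this theory over to stochastic linear time-invariant systems (SLTIS)

$$
\begin{aligned}
dX_t&=(AX_t+Bu_t)\,dt+\sum_{j=1}^k(\mathfrak A_jX_t+\mathfrak B_ju_t)\,dW_t^j,\qquad X_0=x_0\in\mathbb R^d,\\
Y_t&=CX_t+Du_t\in\mathbb R^n .
\end{aligned}\tag{1.1}
$$

For a storage function $H$ they consider the process

$$
Z_t=H(X_t)-\int_0^t\langle u_s,Y_s\rangle\,ds. \tag{1.2}
$$

The system is *passive* if the paths of $Z$ decrease, and *stochastically passive* if its expectation decreases. Among observable systems, the stochastically passive ones are exactly the linear stochastic port-Hamiltonian systems (SLTI-PHS) of [1], and a linear matrix inequality recognizes them.

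An SLTI-PHS need not be passive, so with some luck it delivers energy. We ask how much luck is needed. Let the system start at rest, and let the controller draw on a tank that initially holds one unit of energy and must never be overdrawn. What is the best probability $\psi(a)$ of raising the content of the tank above $a$? And can one tell from the system matrices whether a gain is possible at all?

Several lines of work are close to these questions. The largest *expected* gain is the available storage, which is characterized in [1] and computed in [2]. Energy tanks for stochastic port-Hamiltonian systems appear in [6], and functions that decrease along almost every path of a diffusion appear in [3]. In statistical physics, large violations of the second law are exponentially unlikely [8]. For a fixed linear recursion with multiplicative noise, power-law tails go back to Kesten [9]; see [12] for feedback loops.

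Our probability is instead optimized over all controls, which makes it a gambling problem in the sense of Dubins and Savage [7]. Inequality (3.2) is an analogue of one of their casino inequalities. Formula (5.3) reflects the principle of Pestien and Sudderth [10] that a gambler should optimize the ratio of drift to variance.

Our first results attach an exponent $p\in[1,\infty]$ to every observable SLTI-PHS.

- We have $\psi(a)\le a^{-p}$ for $a>1$, and $\log\psi(a)/\log a\to-p$. The exponent is also the threshold up to which no control can increase the moments of the tank (Theorem 3.3).
- If the system is minimal, then $p=\infty$ if and only if it is passive with respect to some storage function bounded from below (Theorem 4.1). Thus a minimal SLTI-PHS that is not passive always has a polynomial tail.
- For fully actuated mechanical systems with fluctuating damping, $\psi(a)=a^{-p}$ with an explicit $p$ (Theorem 5.3). The mass-spring-damper system of [1] has $p=\frac12+mc/\sigma^2$.

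The exponent therefore joins the two passivity notions by a continuous scale. The table summarizes this for a minimal SLTI-PHS. Here $\mathcal E_T$ is the content of the tank, and $\mathcal LH$ and $\Sigma$ are the drift and diffusion coefficients of $Z$.

| Exponent | Equivalent bound, for all solvent controls and all $T$ | Sufficient condition on a quadratic $H>0$ |
|---|---|---|
| $p\ge1$ (stochastically passive) | $\mathbb E[\mathcal E_T]\le1$ | $\mathcal LH\le0$ |
| $p\ge q$ | $\mathbb E[\mathcal E_T^q]\le1$ | $H\,\mathcal LH+\frac{q-1}2\lVert\Sigma\rVert^2\le0$ |
| $p=\infty$ (passive) | $\mathcal E_T\le1$ a.s. | $\mathcal LH\le0$ and $\Sigma=0$ |

Our second question has a negative answer. Passivity is undecidable for minimal SLTI-PHS with rational matrices, $k=n=1$ and bounded $d$ (Theorem 6.3).

The closest earlier results concern switched systems. Boundedness of matrix products is undecidable [4], and this has recently been transferred to uniform stability in continuous time [14]; the relation between stability and finite gain is studied in [5]. In our setting there are no modes to be chosen freely, only one drift matrix and one noise matrix. We encode a word in the increments of the Wiener path. One of our two reductions borrows the reset matrix of [4]. The other produces systems that are exponentially stable uniformly over the sample paths, so it does not rest on an undecidable stability problem.

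Section 2 fixes the framework. Sections 3–5 treat the exponent, and Section 6 contains the undecidability theorem. Appendix A states the decision problem from which we reduce.

## 2. Stochastic linear systems with an energy tank

In this section we introduce the required concepts. Let $(\mathscr F_t)$ be the augmented natural filtration of the $\mathbb R^k$-valued Wiener process $W$. For a process $v$ we write

$$
|v|_T=\Big(\int_0^T\|v_t\|^2dt\Big)^{1/2},\qquad \|v\|_T=\mathbb E\big[|v|_T^2\big]^{1/2}.
$$

The set $\mathcal A$ of controls consists of all progressively measurable $u$ with $\|u\|_T<\infty$ for all $T$.

**2.1. Definition.** The SLTIS (1.1) is *passive* if there is a measurable $H\colon\mathbb R^d\to\mathbb R$, bounded from below, such that for all $x_0$ and all $u\in\mathcal A$ the process (1.2) almost surely has càdlàg nonincreasing paths.

**2.2. Definition.** Call a subspace *invariant* if $A,\mathfrak A_1,\dots,\mathfrak A_k$ map it into itself. The SLTIS is *observable* if $\ker C$ contains no nonzero invariant subspace. It is *reachable* if no proper invariant subspace contains the images of $B,\mathfrak B_1,\dots,\mathfrak B_k$. It is *minimal* if it is both.

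This notion of observability agrees with that of [1], by [1, Lemma 8.10]. For $H(x)=\frac12\langle Qx,x\rangle$ and $\sigma^j=\mathfrak A_jx+\mathfrak B_jv$, Itô's formula gives $dZ=\mathcal LH(X,u)\,dt+\Sigma(X,u)\,dW$, where

$$
\mathcal LH(x,v)=\langle Qx,Ax+Bv\rangle+\tfrac12\sum_j\langle Q\sigma^j,\sigma^j\rangle-\langle v,Cx+Dv\rangle,\qquad \Sigma_j(x,v)=\langle Qx,\sigma^j\rangle .
$$

We use the class of SLTI-PHS only through the following known facts.

**2.3. Proposition** ([1, Theorem 7.7, Remark 8.5, Corollary 9.8], [2, Proposition 3.1]). *For an observable SLTIS the following statements are equivalent:*

*(i) It is an SLTI-PHS.*

*(ii) There is a positive definite $Q$ with $\mathcal LH\le0$.*

*(iii) The available storage $\sup_{u,T}\mathbb E[-\int_0^T\langle u_t,Y_t\rangle dt]$ is finite for every $x_0$.*

*In this case $Z$ is a supermartingale for the $H$ in (ii), the matrix $\mathrm{Id}+D$ is invertible, and the feedback $u=-Y$ makes the state exponentially mean-square stable.*

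The *incident* and *reflected waves* are $w=\frac12(Y+u)$ and $z=\frac12(Y-u)$, so that

$$
\langle u,Y\rangle=\|w\|^2-\|z\|^2 .
$$

If $\mathrm{Id}+D$ is invertible, then $u=(\mathrm{Id}+D)^{-1}(2w-CX)$. We may then prescribe $w\in\mathcal A$ in place of $u$, and $(X,z)$ depends linearly on $(x_0,w)$. The feedback $u=-Y$ corresponds to $w=0$.

**2.4. Definition.** Let $x_0=0$. The *tank* of a control $u\in\mathcal A$ is

$$
\mathcal E_t=1-\int_0^t\langle u_s,Y_s\rangle\,ds=1+|z|_t^2-|w|_t^2 .
$$

We call $u$ *solvent*, and write $u\in\mathcal A_+$, if almost surely $\mathcal E_t\ge0$ for all $t$. We set

$$
\psi(a)=\sup_{u\in\mathcal A_+}\mathbb P\Big(\sup_{t\ge0}\mathcal E_t>a\Big),\qquad a\in(0,\infty].
$$

**2.5. Remark.**

1. The function $\psi$ is nonincreasing, equals $1$ on $(0,1)$, and has $\psi(\infty)=0$. Exchanging two suprema shows that it is right-continuous.
2. For a stopping time $\tau$, the control $u\mathbf 1_{[0,\tau]}$ has the tank $\mathcal E_{t\wedge\tau}$. We say that $u$ is *switched off* at $\tau$. Switching off at $\inf\{t:\mathcal E_t<0\}$ makes any control solvent.

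## 3. The power law

In this section we construct the exponent.

**3.1. Assumption.** The system (1.1) is an observable SLTI-PHS.

A controller cannot in general return the state exactly to zero. The next lemma shows that it can nevertheless reinvest its tank as though it could.

**3.2. Lemma.** *Suppose that Assumption 3.1 holds. Then for all $u\in\mathcal A_+$, $T\ge0$ and $a>0$ we have*

$$
\psi(a)\ge\mathbb E\big[\psi(a/\mathcal E_T)\big]. \tag{3.1}
$$

*Proof.* Fix levels $0<e_1<\dots<e_N<e_{N+1}=\infty$ and put $\Omega_i=\{e_i<\mathcal E_T\le e_{i+1}\}$. Fix $S>0$ and controls $u^1,\dots,u^N\in\mathcal A_+$ with tanks $\mathcal E^i$. Their waves and tanks are nonanticipative functionals of $W$. For $L>T$, let $\tilde w^i,\tilde z^i,\tilde{\mathcal E}^i$ be these functionals evaluated at $W_{L+\cdot}-W_L$.

Define a new control by its incident wave. On $[0,T]$ it is the wave of $u$, and on $(T,L]$ it is zero. At time $L+t$ it is $\sum_i\mathbf 1_{\Omega_i}\sqrt{e_i}\,\tilde w^i_t$. The resulting tank $\mathcal E'$ agrees with $\mathcal E$ on $[0,T]$ and is nondecreasing on $[T,L]$.

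On $\Omega_i$ the reflected wave at time $L+t$ is $\sqrt{e_i}\,\tilde z^i_t+r_t$, where $r$ is the response to the initial state $X_L$ with zero incident wave. Hence, on $\Omega_i$ and for $t\le S$,

$$
\mathcal E'_{L+t}\ge(\mathcal E_T-e_i)+e_i\tilde{\mathcal E}^i_t-\rho_L,\qquad \rho_L:=2\max_j\sqrt{e_j}\,|\tilde z^j|_S\,|r|_S .
$$

By Proposition 2.3 we have $\|r\|_S\to0$ as $L\to\infty$, so $\rho_L\to0$ in probability. On $\Omega_i\cap\{\rho_L<\mathcal E_T-e_i\}$ the tank is nonnegative up to time $L+S$, and $\mathcal E'_{L+t}\ge e_i\tilde{\mathcal E}^i_t$ for $t\le S$.

Make the control solvent as in Remark 2.5(2). Since $\tilde{\mathcal E}^i$ is independent of $\Omega_i$, letting $L\to\infty$ gives

$$
\psi(a)\ge\sum_i\mathbb P(\Omega_i)\,\mathbb P\Big(\sup_{t\le S}\mathcal E^i_t>a/e_i\Big).
$$

Taking suprema over $S$ and the $u^i$ yields $\psi(a)\ge\sum_i\mathbb P(\Omega_i)\psi(a/e_i)$. Now refine the levels, and use the right-continuity of $\psi$ and Fatou's lemma. ∎

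We use the conventions $\log0=-\infty$ and $a^{-\infty}=0$ for $a>1$.

**3.3. Theorem.** *Suppose that Assumption 3.1 holds. Then there is a unique $p\in[1,\infty]$, the* exponent *of the system, with the following properties:*

*(i) We have $\psi(a)\le a^{-p}$ for all $a>1$, and $\lim_{a\to\infty}\log\psi(a)/\log a=-p$.*

*(ii) For every $q\in(0,\infty)$ we have*

$$
\sup_{u\in\mathcal A_+,\,T\ge0}\mathbb E[\mathcal E_T^q]=\begin{cases}1,&q\le p,\\ \infty,&q>p.\end{cases}
$$

*Proof.* Let $a,b>1$. Switch off a solvent control when its tank reaches $b$, and apply (3.1) with $ab$ in place of $a$. Taking the supremum over controls and horizons gives

$$
\psi(ab)\ge\psi(a)\psi(b). \tag{3.2}
$$

Put $p=\inf_{a>1}(-\log\psi(a)/\log a)$, so that $\psi(a)\le a^{-p}$. If $\psi(b)>0$ and $b^{l-1}<a\le b^l$, then $\psi(a)\ge\psi(b)^l$. This proves the limit in (i). The process $H(X)+\mathcal E=1+Z$ is a nonnegative supermartingale starting at $1$. Therefore $\psi(a)\le1/a$, and $p\ge1$.

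For $q<p$, the integral $I=\int_0^\infty a^{q-1}\psi(a)\,da$ is positive and finite. Multiplying (3.1) by $a^{q-1}$ and integrating, we obtain

$$
I\ge\mathbb E\int_0^\infty a^{q-1}\psi(a/\mathcal E_T)\,da=\mathbb E[\mathcal E_T^q]\,I .
$$

Thus $\mathbb E[\mathcal E_T^q]\le1$, with equality for $u=0$. Fatou's lemma covers the case $q=p<\infty$.

For $q>p$, switching off at level $a$ shows that the supremum in (ii) is at least $a^q\psi(a)$. This tends to infinity by (i). ∎

## 4. Results about passivity

We now identify the systems with infinite exponent. The storage function in the proof is a worst-case version of Willems' available storage [13].

**4.1. Theorem.** *For a minimal SLTI-PHS the following statements are equivalent:*

*(i) The system is passive.*

*(ii) Its exponent is $p=\infty$.*

*(iii) For $x_0=0$, all $u\in\mathcal A$ and all $T$, we have $\int_0^T\langle u_t,Y_t\rangle dt\ge0$ almost surely.*

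*(iv) The system is passive with a nonnegative convex storage function that is homogeneous of degree two.*

*Proof.* (iv) ⇒ (i): This is immediate.

(i) ⇒ (ii): We have $\mathcal E_t\le1+H(0)-\inf H$. Hence $\psi(a)=0$ for large $a$, and Theorem 3.3(i) gives $p=\infty$.

(ii) ⇒ (iii): Write $\Gamma_t=-\int_0^t\langle u_s,Y_s\rangle ds$. If (iii) fails, there is $K>0$ such that the event $\{\Gamma_T>0,\ \inf_{t\le T}\Gamma_t>-K\}$ has positive probability. The control $u/\sqrt K$, made solvent by switching off, has $\mathcal E_T>1$ on this event. So $\psi(a)>0$ for some $a>1$, and $p<\infty$.

(iii) ⇒ (iv): For a deterministic step control on $[0,T]$ and an initial state $x$, we have $\Gamma_T=\langle\alpha,x\rangle+\beta$ with a random pair $(\alpha,\beta)$ that does not depend on $x$. Let $\mathcal S$ be the union of the supports of all these pairs, over all $T\ge0$ and all such controls. Put

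$$
H_*(x)=\sup_{(\alpha,\beta)\in\mathcal S}\big(\langle\alpha,x\rangle+\beta\big).
$$

Equivalently, $H_*(x)$ is the supremum of $\operatorname{ess\,sup}\Gamma_T$ over these horizons and controls. The function $H_*$ is convex with values in $[0,\infty]$. It satisfies $H_*(\lambda x)=\lambda^2H_*(x)$ for $\lambda\ne0$, and $H_*(0)=0$ by (iii). Hence $V=\{H_*<\infty\}$ is a subspace.

Follow a deterministic step control on $[0,t]$ by a second one. The total gain is $\Gamma_t+\langle\alpha,X_t\rangle+\beta$, where $(\alpha,\beta)$ belongs to the second control and is independent of $\mathscr F_t$. The support of an independent pair is the product of the supports. So every point $(g,y)$ in the support of $(\Gamma_t,X_t)$ satisfies $g+H_*(y)\le H_*(x)$, and therefore

$$
\Gamma_t+H_*(X_t)\le H_*(x)\quad\text{almost surely}. \tag{4.1}
$$

Take $x\in V$ and a constant control $v$. By (4.1) and continuity, $X$ stays in $V$. Its drift and diffusion coefficients at time zero therefore lie in $V$, that is, $Ax+Bv\in V$ and $\mathfrak A_jx+\mathfrak B_jv\in V$. Reachability gives $V=\mathbb R^d$. Being finite and convex, $H_*$ is continuous.

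For a constant control $v$, both $X_t$ and $\Gamma_t$ are polynomials in $(x,v)$ with random coefficients. Hence (4.1) holds almost surely for all $(x,v)$ simultaneously. The same is true on any interval $[s,t]$, where we may substitute $\mathscr F_s$-measurable values for $(x,v)$.

This gives $Z_t\le Z_s$ almost surely, with $H=H_*$, for all bounded adapted step controls. By $L^2$ approximation it extends to all $u\in\mathcal A$. Since $Z$ is continuous, its paths are almost surely nonincreasing. ∎

## 5. Further results about the exponent

In this section we bound $p$ by means of the system matrices, and we determine $\psi$ for a class of mechanical systems.

**5.1. Proposition.** *Suppose that Assumption 3.1 holds. Let $q\in[1,\infty)$, and let $Q$ be positive definite with*

$$
H(x)\,\mathcal LH(x,v)+\tfrac{q-1}2\|\Sigma(x,v)\|^2\le0\qquad\text{for all }x,v. \tag{5.1}
$$

*Then $p\ge q$.*

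*Proof.* Condition (5.1) and continuity give $\mathcal LH\le0$. For a solvent control put $U=1+H(X)+\mathcal E$. Since $U\ge H(X)$, the drift

$$
qU^{q-2}\big(U\,\mathcal LH+\tfrac{q-1}2\|\Sigma\|^2\big)
$$

of $U^q$ is nonpositive. Thus $\mathbb E[\mathcal E_T^q]\le\mathbb E[U_T^q]\le2^q$, and Theorem 3.3(ii) applies. ∎

**5.2. Corollary.** *Suppose that Assumption 3.1 holds, and that the system remains an SLTI-PHS when all $\mathfrak A_j,\mathfrak B_j$ are multiplied by $\sqrt\mu$, where $\mu\ge1$. Then $p\ge(1+\mu)/2$.*

*Proof.* The scaled system is observable, so there is $Q>0$ with $\mathcal LH+\frac{\mu-1}2\sum_j\langle Q\sigma^j,\sigma^j\rangle\le0$. The Cauchy–Schwarz inequality gives $\|\Sigma\|^2\le2H\sum_j\langle Q\sigma^j,\sigma^j\rangle$. Hence (5.1) holds with $q=(1+\mu)/2$. ∎

Now consider a mechanical system with position $r\in\mathbb R^n$ and with the velocity $Y$ as its output:

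$$
dr_t=Y_t\,dt,\qquad M\,dY_t=(-Kr_t-RY_t+u_t)\,dt+\sum_{j=1}^kS_jY_t\,dW^j_t . \tag{5.2}
$$

Here $M$ and $K$ are symmetric positive definite. The system is minimal. For $H(r,y)=\frac12\langle Kr,r\rangle+\frac12\langle My,y\rangle$ we have $\Sigma_j=\langle S_jy,y\rangle$ and $\mathcal LH=-\rho(y)$, where

$$
\rho(y)=\langle Ry,y\rangle-\tfrac12\sum_j\langle M^{-1}S_jy,S_jy\rangle .
$$

**5.3. Theorem.** *Suppose that $\rho\ge0$, so that (5.2) is an SLTI-PHS. Then $\psi(a)=a^{-p}$ for all $a>1$, and*

$$
p=1+\inf_y\frac{\langle My,y\rangle\,\rho(y)}{\sum_j\langle S_jy,y\rangle^2}. \tag{5.3}
$$

*The infimum is over all $y$ for which the denominator is nonzero, with $\inf\emptyset=\infty$.*

*Proof.* Let $p_*$ be the right-hand side of (5.3). Since $H\ge\frac12\langle My,y\rangle$, Proposition 5.1 gives $p\ge p_*$. It remains to prove $\psi(a)\ge a^{-p_*}$ when $p_*<\infty$.

Fix $q>p_*$ and $\delta>0$. Choose $y_0$ with $\frac12\langle My_0,y_0\rangle=1$ and

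$$
c:=-\rho(y_0)+\tfrac{q-1}2\sum_j\langle S_jy_0,y_0\rangle^2>0 .
$$

Let $\kappa_t$ be the kinetic energy of the uncontrolled motion from $(0,y_0)$. Take a smooth compactly supported function of the state that lies below $(\kappa\wedge(1+\delta))^q$ and equals $\kappa^q$ near $(0,y_0)$. Dynkin's formula for this function gives

$$
\mathbb E\big[(\kappa_t\wedge(1+\delta))^q\big]\ge1+qct+o(t).
$$

We can therefore fix $t>0$ and $\lambda\in(0,1)$ such that $\eta=(\lambda\kappa_t)\wedge(1+\delta)$ has $\mathbb E[\eta^q]>1$. Stochastic passivity gives $\mathbb E[\eta]\le\lambda<1$. Hence $\mathbb E[\eta^{q'}]=1$ for some $q'\in(1,q)$.

Starting from rest, apply the pulse $u=\sqrt\lambda\,My_0/h$ on $[0,h]$, no force on $(h,t]$, and the pulse $u=-MY_t/h$ on $(t,t+h]$. During the pulses all other terms in (5.2) contribute $O(\sqrt h)$ in $L^2$, uniformly in time. Thus, as $h\to0$,

$$
Y_s=\sqrt\lambda\,y_0\,s/h+o(1),\qquad Y_{t+s}=(1-s/h)Y_t+o(1)
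$$

in probability, uniformly in $s\in[0,h]$. The state at time $t$ converges to $\sqrt\lambda$ times that of the uncontrolled motion from $(0,y_0)$. Integrating $\langle u,Y\rangle$, we find that in probability

$$
\inf_{s\le t+h}\mathcal E_s\to1-\lambda,\qquad \mathcal E_{t+h}\to1-\lambda+\lambda\kappa_t .
$$

With probability tending to one, the tank therefore stays positive and ends above $\eta$. Making the control solvent and applying Lemma 3.2, we obtain $\psi(a)\ge\mathbb E[\psi(a/\eta)]$ for all $a>0$.

Let $\Pi_l$ be the product of the first $l$ terms of a sequence of independent copies of $\eta$. For $a>1$ let $\tau=\inf\{l:\Pi_l>a\}$. The process $\psi(a/\Pi_l)$ is a bounded supermartingale that equals $1$ at $\tau$. Hence $\psi(a)\ge\mathbb P(\tau<\infty)$.

The martingale $\Pi_{l\wedge\tau}^{q'}$ is bounded by $((1+\delta)a)^{q'}$, and $\Pi_l\to0$ almost surely because $\mathbb E[\eta]<1$. Optional stopping gives

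$$
\mathbb P(\tau<\infty)\ge((1+\delta)a)^{-q'}\ge((1+\delta)a)^{-q}.
$$

Letting $\delta\downarrow0$ and $q\downarrow p_*$ completes the argument. ∎

**5.4. Example.** The mass-spring-damper system of [1, Example 9.13] has $M=m$, $R=c$ and $S_1=\sigma$, with $\sigma^2\le2mc$. For $\sigma\neq0$ we obtain

$$
\psi(a)=a^{-\frac12-\frac{mc}{\sigma^2}},\qquad a>1,
$$

whatever the spring constant. Corollary 5.2 is sharp here. For $\sigma^2=mc$, the best chance of more than quadrupling the energy is $1/8$.

## 6. Undecidability of passivity

In this section $k=n=1$ and $D=1$. Let $\gamma\in[0,\infty]$ be the least constant such that, for $x_0=0$, we have $|z|_T\le\gamma|w|_T$ almost surely for all controls and all $T$. By Theorem 4.1, a minimal SLTI-PHS is passive if and only if $\gamma\le1$.

Let $G(\vartheta)$ be an $(m+1)\times(m+1)$ matrix of trigonometric polynomials with rational Fourier coefficients. As state space we take the $\mathbb R^{m+1}$-valued trigonometric polynomials in $\vartheta$ whose degree is at most that of $G$. Write $X_t(0)=(\xi_t,z_t)\in\mathbb R^m\times\mathbb R$, denote $\vartheta$-derivatives by primes, and consider

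$$
dX_t=\Big[-X_t+\tfrac12X_t''+G\binom{\xi_t}{u_t+z_t}\Big]dt+X_t'\,dW_t,\qquad Y_t=u_t+2z_t . \tag{6.1}
$$

In the Fourier basis this is an SLTIS with rational matrices and $\mathfrak B_1=0$. Its waves are $w=u+z$ and $z$. Variation of constants gives

$$
X_t(\vartheta)=e^{-t}x_0(\vartheta+W_t)+\int_0^te^{-(t-s)}G(\vartheta+W_t-W_s)\binom{\xi_s}{w_s}ds . \tag{6.2}
$$

At $\vartheta=0$ this is a Volterra equation, which makes sense with any measurable path $\theta$ in place of $W$. For a scalar trigonometric polynomial $\phi$ we put

$$
(\mathsf K_\phi v)_t=\int_0^te^{-(t-s)}\phi(W_t-W_s)v_s\,ds,\qquad b(\phi)=\int_0^\infty e^{-t}\,\mathbb E[\phi(W_t)^2]^{1/2}dt .
$$

**6.1. Lemma.**

1. *For progressively measurable $v$ we have $\|\mathsf K_\phi v\|_T\le b(\phi)\|v\|_T$.*
2. *Let $z$ be obtained from (6.2) with $x_0=0$, a deterministic $w\in L^2(0,T)$, and a step function $\theta$ in place of $W$. If $|w|_T>0$, then $\gamma\ge|z|_T/|w|_T$.*

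*Proof.* (1) The increment $W_t-W_s$ is independent of $v_s$. Apply Minkowski's inequality in $L^2(\Omega)$ and then Young's inequality in time.

(2) The Neumann series of the Volterra equation converges uniformly in $\theta$, since $G$ is bounded. Its terms depend continuously on $\theta\in L^2(0,T)$, since $G$ is Lipschitz. Hence $|z|_T$ is continuous in $\theta$. The Wiener measure charges every ball of $L^2(0,T)$, and the claim follows. ∎

We next make the system read words. The four translates of $F(\vartheta)=\cos^2(\vartheta)\cos^2(\vartheta/2)$ by multiples of $\pi/2$ sum to one. For $N\in\mathbb N$ and $i\in\{0,1,2,3\}$ set

$$
\phi_i(\vartheta)=\big(\cos^2(2\vartheta)\,F(\vartheta-i\pi/2)\big)^N,\qquad \chi(\vartheta)=\sin^{2N}(2\vartheta),\qquad \Phi=\chi+\sum_{i=0}^3\phi_i .
$$

These functions are nonnegative and have rational Fourier coefficients. They satisfy

$$
\Phi\le1,\qquad \phi_i(j\pi/2)=\delta_{ij}\ \ (0\le j\le3),\qquad \chi(\pi/4)=1,\qquad \chi=0\text{ on }\tfrac\pi2\mathbb Z .
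$$

As $N\to\infty$ we have $\Phi\to0$ outside $\frac\pi4\mathbb Z$. We can therefore fix $N$, once and for all, with $b(\Phi)\le1/60$.

Given rational $m\times m$ matrices $M_0=\mathrm{Id},M_1,M_2,M_3$, rational vectors $f,g$ and a rational $\varepsilon\in(0,1]$, let

$$
G=\varepsilon\begin{pmatrix}M&\chi g\\ \chi f^\top&0\end{pmatrix},\qquad M=\sum_{i=0}^3\phi_iM_i . \tag{6.3}
$$

For a word $\mathbf i=(i_1,\dots,i_l)$ put $c(\mathbf i)=f^\top M_{i_l}\cdots M_{i_1}g$. For $x_0=0$ the Neumann series reads

$$
z=\sum_{l\ge0}\varepsilon^{l+2}\sum_{\mathbf i\in\{0,1,2,3\}^l}c(\mathbf i)\,\mathsf K_\chi\mathsf K_{\phi_{i_l}}\cdots\mathsf K_{\phi_{i_1}}\mathsf K_\chi w . \tag{6.4}
$$

Let $h_\theta(t,s)$ be the kernel of this operator along a path $\theta$. It depends only on the increments of $\theta$ within $[s,t]$.

An *episode* for the word $\mathbf i$, with spacing $L$, is a step function on $\mathbb R$ with the following jumps: $\pi/4$ at time $0$, then $i_r\pi/2$ at time $rL$ for $r=1,\dots,l$, and finally $\pi/4$ at time $t_L=(l+1)L$.

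**6.2. Lemma.** *If $\theta$ is an episode for $\mathbf i$, then almost everywhere*

$$
h_\theta(t,s)=J_L\,e^{-(t-t_L)}e^{s}\,\mathbf 1_{\{s<0,\ t>t_L\}},
$$

*where the numbers $J_L$ satisfy $\lim_{L\to\infty}e^{(1-\varepsilon)t_L}J_L=\varepsilon\,c(\mathbf i)$.*

*Proof.* Each term of (6.4) evaluates $\chi$ at the increments of $\theta$ over two disjoint subintervals of $[s,t]$. Since $\chi$ vanishes on $\frac\pi2\mathbb Z$, the term is zero unless each subinterval contains a jump of size $\pi/4$. This gives the support of $h_\theta$.

Now follow a unit impulse of $w$ at a time $s<0$. Since $\chi(0)=0$, we have $\xi=0$ until time $0$, and $X_{0-}=\varepsilon e^s(\chi g,0)$. A jump of $\theta$ by $\alpha$ replaces $X$ by $X(\cdot+\alpha)$. Thus $\xi_{0+}=\varepsilon e^sg$.

Between jumps we have $\dot X=-X+\varepsilon(M\xi,\chi f^\top\xi)$. In particular $\dot\xi=-(1-\varepsilon)\xi$ and $\dot z=-z$. Over an interval of length $L$, a state $X$ is therefore mapped to

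$$
e^{-(1-\varepsilon)L}\Big[e^{-\varepsilon L}X+(1-e^{-\varepsilon L})\,(M\xi,\chi f^\top\xi)\Big].
$$

Remove the prefactor and let $L\to\infty$. A subsequent jump by $i\pi/2$ then replaces $\xi$ by $M_i\xi$, and the final jump by $\pi/4$ sets $z=f^\top\xi$. Afterwards $z$ decays at rate one. ∎

**6.3. Theorem.** *There is $d_0\in\mathbb N$ such that no algorithm decides whether a given minimal SLTI-PHS with rational system matrices, $k=n=1$, $\mathfrak B_1=0$, $D=1$ and $d\le d_0$ is passive. This remains true under either one of the following promises:*

*(a) Either $\gamma\le\frac12$ or $\gamma=\infty$.*

*(b) Under the feedback $u=-Y$ we have almost surely $\|X_t\|\le c_0e^{-t/2}\|x_0\|$ for all $t$ and $x_0$, with a nonrandom constant $c_0$.*

*Proof.* Let $(M_1,M_2)$ be an instance of the problem in Theorem A.1. For each promise we construct a system (6.1) of fixed dimension that satisfies the promise and has two further properties:

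- We have $\gamma>1$ if and only if the instance is accepting.
- There is $\delta<1$ such that, for all $x_0$, $w$ and $T$,

$$
\|z\|_T\le c_1(x_0)+\delta\|w\|_T . \tag{6.5}
$$

This suffices. Indeed, (6.5) makes the available storage finite. Restrict the system to the smallest invariant subspace containing the image of $B$, and then factor out the largest invariant subspace contained in the kernel of $C$. This is effective over $\mathbb Q$. It preserves $\gamma$, the promise and the finiteness of the available storage. By Proposition 2.3 and Theorem 4.1, the result is a minimal SLTI-PHS that is passive exactly when the instance is not accepting.

*Construction for (a).* Use (6.3) with

$$
\varepsilon=1,\qquad M_3=20\,e_1e_2^\top,\qquad f=10\,e_2,\qquad g=e_1 .
$$

Cutting a word at its letters $3$ shows that $2c(\mathbf i)$ is a product of factors $20\,e_2^\top Pe_1$, where each $P$ is a possibly empty product of $M_1,M_2$. All such products occur. Hence $\nu=\sup_{\mathbf i}|c(\mathbf i)|$ is infinite if the instance is accepting, and at most $\frac12$ otherwise. We claim that

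$$
\nu/2\le\gamma\le\nu .
$$

The kernel in Lemma 6.2 defines an operator of norm $|J_L|/2$ on $L^2(\mathbb R)$. Placing the episode in the middle of a long interval, we obtain $\gamma\ge|J_L|/2$ from Lemma 6.1(2). Letting $L\to\infty$ proves the lower bound.

For the upper bound put $\mathsf K=\sum_i\mathsf K_{\phi_i}$ and $\mathsf S=\sum_{l\ge0}\mathsf K_\chi\mathsf K^l\mathsf K_\chi$, acting on $[0,T]$. By (6.4) we have $|z|\le\nu\,\mathsf S|w|$ pointwise. Since $\Phi\le1$, we have $\mathsf K_\chi1\le1-\mathsf K1$. A telescoping sum gives $\sum_l\mathsf K^l\mathsf K_\chi1\le1$, and so $\mathsf S1\le1$. The same argument for the adjoints gives $\mathsf S^*1\le1$. By the Schur test, $\mathsf S$ is a contraction of $L^2(0,T)$ along every path. This proves the claim.

To prove (6.5), note that the absolute row sums of $G$ are at most $20\Phi$. Let $y_t$ be the maximum norm of $X_t(0)$. By (6.2) we have $y\le c'e^{-t}+20\,\mathsf K_\Phi(y+|w|)$, where $c'$ depends only on $x_0$. Lemma 6.1(1) gives

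$$
\|y\|_T\le c'+\tfrac13\big(\|y\|_T+\|w\|_T\big).
$$

Since $|z|\le y$, we obtain (6.5) with $\delta=\frac12$.

*Construction for (b).* Now let

$$
M_3=\mathrm{Id},\qquad f=e_2,\qquad g=e_1-\tfrac1{20}(1,\dots,1)^\top .
$$

Then $c(\mathbf i)=e_2^\top M_{i_l}\cdots M_{i_1}e_1-\frac1{20}$ lies in $[-1,1]$. It is positive for some word exactly when the instance is accepting.

Put $\zeta(\vartheta)=\cos^2(4\vartheta)$, so that $b(\zeta)<1$. Fix a rational $\varepsilon\in(0,\frac12]$ with $\delta:=b(\zeta)+2\varepsilon^2<1$. We enlarge (6.3) by one coordinate:

$$
G=\begin{pmatrix}\varepsilon M&0&\varepsilon\chi g\\0&\frac12&\frac12\zeta\\ \varepsilon\chi f^\top&1&0\end{pmatrix}.
$$

The block acting from $\xi$ to $\xi$ has absolute row sums at most $\frac12$. For $w=0$, Gronwall's lemma in (6.2) shows that $\xi$, and then $X$, decays like $e^{-t/2}$ with a nonrandom constant. This is promise (b).

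For $x_0=0$ we have $z=z^0+z^1$, where $z^1$ is given by (6.4) and

$$
z^0=\sum_{l\ge0}2^{-l-1}\mathsf K_1^{l+1}\mathsf K_\zeta w .
$$

Here $\mathsf K_1$ is the convolution with $e^{-t}$, a contraction of $L^2(0,T)$. The kernel of the $l$-th term of (6.4) is bounded in absolute value by that of $\varepsilon^{l+2}\mathsf K_1^{l+2}$. Consequently

$$
|z^1|_T\le2\varepsilon^2|w|_T,\qquad |h_\theta(t,s)|\le e^{-(t-s)/2}. \tag{6.6}
$$

Together with Lemma 6.1(1) and the decay of the free response, this gives (6.5).

Suppose that the instance is not accepting. Then the kernels of the $l$-th terms of $z^0$ and $z^1$ have opposite signs, and both are bounded in absolute value by the kernel of $2^{-l-1}\mathsf K_1^{l+2}$. Hence $|z|\le\sum_l2^{-l-1}\mathsf K_1^{l+2}|w|$, and $\gamma\le1$.

Suppose that the instance is accepting. By Lemma 6.2 there is an episode with $J_L>0$, and $J_L$ is the integral of its kernel. Let $\theta$ consist of $\ell$ copies of this episode, separated, preceded and followed by pauses of length $L'$. Let $T\le\ell(t_L+2L')$ be its total length, and let $w=1$ on $[0,T]$.

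All increments of $\theta$ lie in $\frac\pi4\mathbb Z$, where $\zeta=1$. So $z^0$ is the convolution of $w$ with a probability density of mean $\sum_l2^{-l-1}(l+2)=3$. This gives $\int_0^Tz^0_t\,dt\ge T-3$.

An interval $[s,t]$ with $t-s<L'$ meets at most one episode. Such pairs contribute $\ell(J_L+o(1))$ to $\int_0^Tz^1_t\,dt$ as $L'\to\infty$, uniformly in $\ell$. By (6.6), the other pairs contribute at most $2Te^{-L'/2}$ in absolute value. For a fixed large $L'$ and all $\ell$ we therefore have

$$
\int_0^Tz_t\,dt\ge T-3+\tfrac12\ell J_L .
$$

For large $\ell$ this exceeds $T$, so that $|z|_T>|w|_T$ by the Cauchy–Schwarz inequality. Lemma 6.1(2) gives $\gamma>1$. ∎

**6.4. Corollary.** *For the systems in Theorem 6.3, finiteness of the exponent is undecidable. Moreover, every algorithm that halts only on passive systems fails to halt on some passive system of this class.*

*Proof.* The first statement follows from Theorem 4.1. The accepting instances of Theorem A.1 can be enumerated by trying all products. An algorithm that halts on exactly the passive systems would enumerate the remaining instances, and the problem would be decidable. ∎

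In particular, neither the search for a quadratic storage function by means of [1, Theorem 7.10] nor any effective hierarchy of sufficient conditions certifies all passive systems.

## Appendix A. Probabilistic automata

Call a pair of row-stochastic matrices $M_1,M_2\in\mathbb Q^{20\times20}$ with positive entries *accepting* if some finite product $P$ of them satisfies $e_2^\top Pe_1>\frac1{20}$. Here $e_1,e_2$ are the first two unit vectors.

The following result is due to Hirvensalo, with the dimension lowered by Neary's bound for Post's correspondence problem. A proof is given in [11, Theorem 6 and Table 1].

**A.1. Theorem.** *No algorithm decides whether a given pair $(M_1,M_2)$ is accepting.*
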